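# CUSUM change-point tests for variance in panel data with any number of panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies tests for a change of variance in $N$ panels of length $T$ with $\alpha$-mixing errors. Yang et al. (2026) obtained a Brownian bridge limit for their pooled CUSUM test when $N/T\to0$ and left the case $N>T$ open. We prove a Gaussian approximation that is uniform in $N$, and deduce a necessary and sufficient condition for this limit. For identically distributed panels with short-range serial correlation, the condition is $N/T^3\to0$. For polynomial tails and mixing rates, we find the sharp range of $N$. We then construct a block CUSUM test that has the Brownian bridge limit for every $N$, also under common factors, and determine its behavior under the alternative. The only moment and mixing assumption is the Doukhan–Massart–Rio condition on the squares.

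**Keywords:** Strong mixing; Brownian bridge; Growth condition; Long-run variance; Common factors.

## 1 Introduction

A change-point test asks whether the law of a sequence stays the same over the period of observation. In panel data many series are observed together, so a change too small to be seen in any one of them may be found by pooling. Pooling also adds up the small biases of the individual statistics. For this reason, limit theorems for panel tests usually restrict the number $N$ of panels in terms of their length $T$.

Such restrictions matter for changes of variance, since panels of asset returns or sensor readings are often wider than they are long. Yang et al. (2026) proposed a pooled CUSUM test $T_U$ for this problem. Their null theory requires $N/T\to0$ and independent panels. Once the long-run variances are estimated, it also requires more than eight moments and a symmetry condition.

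We improve this theory in two steps. First, we determine exactly when $T_U$ has its Brownian bridge limit, under weaker moment, mixing and bandwidth conditions and without symmetry. The only obstruction is an explicit bias, which in the standard case appears at $N\asymp T^3$. Second, we remove the bias. The resulting test $T_B$ is valid for every sequence $N=N(T)$, allows common factors, and keeps the local power of the CUSUM test with known means.

Common breaks in panels were studied by Bai (2010). For changes of mean, Horváth and Hušková (2012) assume $N/T^2\to0$, and Dürre and Fried (2016) assume $N/T\to0$. Wang et al. (2026) allow much larger dimensions under sub-Gaussian tails and exponential-type decay of dependence. Peštová and Pešta (2015) and Antoch et al. (2019) keep $T$ fixed. For changes of variance, Li et al. (2015) normalize each panel separately and assume linear errors, while Choi and Shin (2021) use self-normalization. We know of no earlier necessary and sufficient growth condition for the variance problem, and of no null limit for it that holds for all $N$ under the condition of Doukhan et al. (1994).

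Section 2 describes the models and tests, and Section 3 states the results. Section 4 gives two examples. One proves sharpness, and the other shows that the consistency theorem of Yang et al. (2026) needs a different signal condition. Section 5 concludes, and the remaining proofs are in Appendix A.

## 2 Panel Variance Models and Test Construction

### 2.1 Variance Change-Point Test of Yang et al. (2026)

Yang et al. (2026) work with the model
$$X_{i,t}=\mu_i+(\sigma_i+\delta_iI(t>t^*))e_{i,t},\qquad 1\le i\le N,\ 1\le t\le T,\tag{1}$$
where $\sigma_i>0$ and $\sigma_i+\delta_i>0$. The null hypothesis is $H_0:\delta_1=\dots=\delta_N=0$. Write $\hat e_{i,t}=X_{i,t}-T^{-1}\sum_sX_{i,s}$ and $z_{i,t}=\hat e_{i,t}^2-T^{-1}\sum_s\hat e_{i,s}^2$. For a bandwidth $h_T$, their statistic is given by
$$U_{N,T}(k)=\sum_{i=1}^N\sum_{t=1}^kz_{i,t},\qquad \hat v^2=\sum_{i=1}^N\frac1T\sum_{|s-t|\le h_T}z_{i,s}z_{i,t},\qquad T_U=\frac{\max_{1\le k<T}|U_{N,T}(k)|}{\hat v\sqrt T}.$$
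We set $T_U=0$ if $\hat v^2\le0$. Let $B^0$ be a standard Brownian bridge and $\mathcal K=\sup_{0\le x\le1}|B^0(x)|$.

Their Theorem 3.1 gives the limit $\mathcal K$ when $N/T\to0$ and the true long-run variances are used. Their Theorem 3.2 gives $T_U\xrightarrow{d}\mathcal K$. Its assumptions include moments of order above eight, $Ee_{i,1}e_{i,1+j}^2=Ee_{i,1}^2e_{i,1+j}=0$, $h_T=O(T^\eta)$ with $0<\eta<1/2$, and $N=o(T^{1-2\eta})$.

### 2.2 Motivation for a Block Test

#### 2.2.1 Modeling framework

To allow dependence between panels, we also consider
$$X_{i,t}=\mu_i+\lambda_i'f_t+(\sigma_i+\delta_iI(t>t^*))e_{i,t},\tag{2}$$
with unobserved factors $f_t$ and deterministic loadings $\lambda_i$. Model (1) is the case $\lambda_i\equiv0$.

*Definition 2.1.* The mixing coefficient of a sequence $\{\xi_t\}$ at lag $n$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over all $m$, $A\in\sigma(\xi_t,t\le m)$ and $B\in\sigma(\xi_t,t\ge m+n)$. The tail quantile function of a variable $\xi$ is $Q_\xi(u)=\inf\{x\ge0:P(|\xi|>x)\le u\}$.

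#### 2.2.2 Comparison of test construction

Under serial correlation, $E\hat e_{i,t}^2$ depends on $t$, because observations near the ends of the sample have fewer neighbors. Hence $U_{N,T}(k)$ is not centered under $H_0$. Its mean grows like $N$, while its standard deviation grows like $\sqrt N$.

Centering within blocks of equal length avoids this. Take a block length $L$, and put $J=\lfloor T/L\rfloor$ and $I_j=\{(j-1)L+1,\dots,jL\}$. Let $\overline X_{i,j}$ be the mean of panel $i$ over $I_j$, and define
$$V_j=\sum_{i=1}^N\sum_{t\in I_j}(X_{i,t}-\overline X_{i,j})^2,\qquad 
T_B=\frac{\max_{1\le m<J}\big|\sum_{j\le m}V_j-\frac mJ\sum_{j\le J}V_j\big|}{\big\{\frac12\sum_{j<J}(V_{j+1}-V_j)^2\big\}^{1/2}},$$
with $0/0=0$. Under $H_0$, all $V_j$ have exactly the same mean. The denominator is computed after pooling, so it also accounts for the factors.

Block sample variances were used for a single series by Schmidt et al. (2021). The denominator is a block difference estimator of the kind used by Wu and Zhao (2007).

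## 3 Model Assumptions and Theoretical Results

All limits are taken as $T\to\infty$. The number $N\ge1$, the parameters and the laws of the processes may depend on $T$ in any way consistent with the following assumptions.

- **(B1)** The sequences $\{e_{i,t},t\ge1\}$ are independent across $i$, with $Ee_{i,t}=0$ and $Ee_{i,t}^2=1$. Both $\{e_{i,t}\}$ and $\{e_{i,t}^2\}$ are covariance stationary.

- **(B2)** There are nonincreasing functions $\alpha$ and $Q\ge1$, free of $T$, with $\alpha(0)=1$. Every error sequence has mixing coefficients at most $\alpha(n)$, every $Q_{e_{i,t}}$ is at most $Q$, and
$$\sum_{n\ge0}\theta(n)<\infty,\qquad\text{where }\theta(n)=\int_0^{\alpha(n)}Q^4(u)\,du.$$

Put $y_{i,t}=e_{i,t}^2-1$ for $i\ge1$. The factors are counted as panel $0$, with $\sigma_0^2=\sum_i|\lambda_i|^2$ and $y_{0,t}=\sigma_0^{-2}\sum_i(\lambda_i'f_t)^2-1$. This panel is omitted if $\sigma_0=0$. Let $s_i^2$ be the long-run variance of $\{y_{i,t}\}$, and set
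$$v^2=\sum_{i=0}^N\sigma_i^4s_i^2,\qquad w^2=\sum_{i=0}^N\sigma_i^4.$$

- **(B3)** $v^2\ge c_0w^2$ for a constant $c_0>0$.

- **(B4)** If $\sigma_0>0$, then $\{f_t\}$ is strictly stationary, of fixed dimension and independent of the errors. It has mean zero, identity covariance matrix, mixing coefficients at most $\alpha(n)$, and $Q_{|f_t|}\le Q$. Moreover, $\sum_{i\ge1}\sigma_i^2|\lambda_i|^2=o(w^2)$.

**Remark 3.1.** Condition (B2) is the condition of Doukhan et al. (1994) for the invariance principle of a single series, applied to the squares. For identically distributed $m$-dependent errors it asks only for a finite fourth moment. It also holds if, uniformly in $i,t,T$,
$$P(|e_{i,t}|>x)\le Cx^{-p},\qquad \alpha(n)\le Cn^{-\beta},\qquad p>4,\quad\beta>\frac p{p-4}.\tag{3}$$
The moment and mixing assumptions of Yang et al. (2026) imply (3), and their (A3) implies (B3). We need no bounds on the $\sigma_i$.

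The last part of (B4) holds for arbitrary loadings whenever $\max_{i\ge1}\sigma_i^4=o(\sum_{i\ge1}\sigma_i^4)$, because $\sigma_0^2\le w$. The factors may then be of any strength.

We first approximate the CUSUM process without any growth condition. Let $R(h)=\sum_{i=1}^N\sigma_i^2Ee_{i,1}e_{i,1+h}$. For $1\le k\le T/2$, define
$$d(k)=-d(T-k)=\frac2{vT^{3/2}}\sum_{1\le h<T/2}(h\wedge k)\Big(1-\frac{2(h\vee k)}T\Big)\{R(h)-R(T-h)\}.\tag{4}$$
Write $\|d\|=\max_k|d(k)|$.

**Theorem 3.1.** In model (1), assume (B1)–(B3) and $H_0$. On an extension of the probability space there are Brownian bridges $B_T^0$ such that
$$E\max_{1\le k<T}\Big|\frac{U_{N,T}(k)}{v\sqrt T}-B_T^0(k/T)-d(k)\Big|\le\epsilon_T.$$
Here $\epsilon_T\to0$ depends only on $\alpha$, $Q$ and $c_0$, and in particular not on $N$.

Estimating $v$ requires no further moments.

**Lemma 3.1.** Under the assumptions of Theorem 3.1, if $h_T\to\infty$ and $h_T/T\to0$, then $E|\hat v^2/v^2-1|\to0$.

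**Theorem 3.2.** Under the assumptions of Lemma 3.1,
$$T_U\xrightarrow{d}\mathcal K\quad\text{if and only if}\quad\|d\|\to0.$$
If $\|d\|\to\infty$, then $T_U\xrightarrow{P}\infty$, so the size of the test tends to one.

The next result turns this criterion into conditions on $N$.

**Corollary 3.1.** Let the assumptions of Lemma 3.1 hold.

(i) We have $T_U\xrightarrow{d}\mathcal K$ if $N=O(T)$. If the errors are serially uncorrelated, this holds for every $N$.

(ii) Assume (3), put $a=\beta(1-2/p)>1$, and let
$$N_*(T)=\begin{cases}T^{2a-1},&a<2,\\ T^3/\log^2T,&a=2,\\ T^3,&a>2.\end{cases}$$
Then $N=o(N_*(T))$ implies $T_U\xrightarrow{d}\mathcal K$. For every $(p,\beta)$ in (3), there is an error law for which this condition is also necessary.

(iii) Suppose that the $\sigma_i$ are equal and that all panels have one fixed error law. Let its autocorrelations $\rho$ satisfy $0<\sum_{h\ge1}h|\rho(h)|<\infty$. Then $T_U\xrightarrow{d}\mathcal K$ if and only if $N/T^3\to0$. If $N/T^3\to c<\infty$, then
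$$T_U\xrightarrow{d}\max\Big\{\sup_{0\le x\le1}\Big|B^0(x)+\frac{\sqrt c}{s_1}\Lambda(\infty)(1-2x)\Big|,\ \frac{\sqrt c}{s_1}\sup_{k\ge1}|\Lambda(k)|\Big\},$$
where $\Lambda(k)=2\sum_{h\ge1}(h\wedge k)\rho(h)$.

For the block test, no condition on $N$ is needed.

**Theorem 3.3.** In model (2), assume (B1)–(B4), $L\to\infty$ and $L/T\to0$. Under $H_0$, for every sequence $N=N(T)\ge1$,
$$T_B\xrightarrow{d}\mathcal K.$$

Thus one may take $L=\lfloor\sqrt T\rfloor$ and reject at the 5% level when $T_B>1.358$, whatever the number of panels.

Finally, we turn to the alternative. Let $\Delta_i=(\sigma_i+\delta_i)^2-\sigma_i^2$ and $D=\sum_i\Delta_i$. Write $\|\Delta\|_1=\sum_i|\Delta_i|$ and $\|\Delta\|_2^2=\sum_i\Delta_i^2$.

**Theorem 3.4.** In model (2), assume (B1)–(B4), $L\to\infty$ and $L/T\to0$. Suppose that
$$t^*/T\to\tau\in(0,1),\qquad\|\Delta\|_2=O(w),\qquad\|\Delta\|_1=o\big(L(|D|+w/\sqrt T)\big).\tag{5}$$

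(i) $T_B\xrightarrow{P}\infty$ if and only if $\sqrt T|D|/w\to\infty$.

(ii) If $\|\Delta\|_2=o(w)$ and $\sqrt TD/v\to\vartheta\in\mathbb R$, then
$$T_B\xrightarrow{d}\sup_{0\le x\le1}|B^0(x)-\vartheta g_\tau(x)|,\qquad g_\tau(x)=(x\wedge\tau)(1-x\vee\tau).$$
In model (1), the version of $T_U$ that uses the true $\mu_i$ and $v$ has the same limit.

**Remark 3.2.** The last condition in (5) excludes only nearly complete cancellation among the $\Delta_i$. It is automatic if they have one sign, however sparse they are.

The rate in (i) cannot be improved in general. Take model (1) with independent standard normal errors, $\sigma_i=1$ and equal $\Delta_i$. If $\sqrt T|D|/w\to0$, the Kullback–Leibler divergence between the two hypotheses is $O(NT\Delta_1^2)=O(TD^2/w^2)\to0$. No test then has asymptotic power above its size.

## 4 Examples

### 4.1 Sharpness of the growth and mixing conditions

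We use a superposition of pulses, in the spirit of the infinite-server model of Cox (1984). Fix $p>4$ and $\beta>0$, and put $b=\beta/p$. Take mutually independent random signs $\varepsilon_s$, standard normal variables $\zeta_s$, and integer lengths $\ell_s$ with $P(\ell_s\ge n)=n^{-\beta-1}$ for $n\ge1$. Define
$$A_t=\sum_{s\le t}\varepsilon_s\ell_s^bI(\ell_s>t-s),\qquad e_t=c_1(A_t+\zeta_t),$$
where $c_1$ gives unit variance. This process is strictly stationary and symmetric.

*Mixing.* The probability that a pulse started at some $s\le0$ is active at time $n$ or later is at most $\sum_{j\ge n}P(\ell>j)\le Cn^{-\beta}$. Off this event, $(e_t)_{t\ge n}$ equals a sequence independent of $(e_t)_{t\le0}$. So the mixing coefficients are $O(n^{-\beta})$.

*Tails.* Let $x\ge1$. A pulse of height above $x$ is active at time $t$ with probability at most $E[\ell I(\ell^b>x)]\le Cx^{-p}$. By Rosenthal's inequality, the sum of the other pulses has absolute moment of order $2p$ at most $C+CE[\ell^{1+2\beta}I(\ell^b\le x)]\le Cx^p$. Markov's inequality gives $P(|e_t|>x)\le Cx^{-p}$.

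*Bias.* Let $\beta>p/(p-4)$, and take independent copies of $\{e_t\}$ with $\sigma_i=1$. Conditioning on $\{A_t\}$ shows $\operatorname{Var}(\sum_{t\le n}e_t^2)\ge2c_1^4n$, so (B3) holds. The autocorrelation $\rho(h)=c_1^2E[\ell^{2b}(\ell-h)_+]$ is nonincreasing, so every term in (4) is nonnegative. For $h\le k=\lfloor T/4\rfloor$,
$$\rho(h)-\rho(T-h)\ge\rho(h)-\rho(3h)\ge2c_1^2h(3h)^{2b-\beta-1}=c_2h^{-a}.$$
Therefore
$$d(k)\ge c_3\sqrt N\,T^{-3/2}\sum_{h\le T/4}h^{1-a}\ge c_4\sqrt{N/N_*(T)}.$$
By Theorem 3.2, this proves the necessity in Corollary 3.1(ii).

The bound on $\beta$ in (3) is also sharp. For $h\ge1$, independence and symmetry of the pulses give
$$c_1^{-4}\operatorname{Cov}(e_0^2,e_h^2)\ge E[\ell^{4b}(\ell-h)_+]-E[\ell^{2b}]\,E[\ell^{2b}(\ell-h)_+].$$
The right side is of exact order $h^{-\beta(1-4/p)}$. If $\beta\le p/(p-4)$, the long-run variance of the squares is therefore infinite.

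### 4.2 The signal condition under the alternative

Theorem 3.3 of Yang et al. (2026) measures the signal by $\kappa=\big||\sum_i\sigma_i\delta_i|-\sum_i\delta_i^2\big|$ rather than by $|D|$. For an interior change and $N/T\to0$, it asserts that $\max_k|U_{N,T}(k)|/(v\sqrt T)$ diverges if
$$\frac{N\max_i|\delta_i|}{T\kappa}\to0,\qquad\frac{|\sum_i\sigma_i\delta_i|+\sum_i\delta_i^2}{\sqrt T\kappa}\to0,\qquad\kappa\sqrt{T/N}\to\infty.$$
These conditions are not sufficient. Take independent standard normal errors, $t^*=\lfloor T/2\rfloor$, and even $N\to\infty$ with $N/T\to0$. Let $\sigma_i=5$, and let $\delta_i$ alternate between $2$ and $-4$. Then $\kappa=5N$ and all three conditions hold. However, $D=0$, since $7^2+1^2=2\cdot5^2$.

Put $x_{i,t}=X_{i,t}-\mu_i$. The variables $\sum_ix_{i,t}^2$ are independent over $t$, with constant mean and variance $O(N)$. By Doob's inequality, their CUSUM is $O_P(\sqrt{NT})$ uniformly in $k$. It differs from $U_{N,T}(k)$ by $2\sum_i\bar x_i\sum_{t\le k}(x_{i,t}-\bar x_i)$, whose expected maximum modulus is $O(N)=o(\sqrt{NT})$. The normalized statistic is thus bounded in probability.

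## 5 Conclusion and Discussion

The pooled CUSUM test remains valid well beyond $N=T$, and Theorem 3.2 identifies exactly where its limit fails. Centering within blocks removes the restriction on $N$, and normalizing after pooling accommodates common factors.

Our results are asymptotic in $T$, and we have not studied the choice of $L$ in finite samples. Like $T_U$, the test $T_B$ is directed at the total change $D$. Changes that cancel across panels call for a different aggregation.

## Appendix A: Proofs

Constants $C$ and the $o(1)$ terms in the lemmas depend only on $\alpha$, $Q$, $c_0$ and the factor dimension.

We use the covariance inequality of Rio (1993). If the mixing coefficient between $\sigma(\xi)$ and $\sigma(\xi')$ is at most $u\le1$, then
$$|\operatorname{Cov}(\xi,\xi')|\le4\int_0^uQ_\xi Q_{\xi'}.\tag{A.1}$$
We also use the identity
$$\int_0^uQ_\xi^r=\sup\{E|\xi|^rZ:0\le Z\le1,\ EZ\le u\}.\tag{A.2}$$
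It shows that $\nu_u(\xi)=(\int_0^uQ_\xi^2)^{1/2}$ is a seminorm, monotone in $|\xi|$.

Put $q(u)=\int_0^uQ^4$. Let $\mathcal Y$ be the class of centered, covariance stationary sequences $\{y_t\}$ with mixing coefficients at most $\alpha$ and $\nu_u(y_t)^2\le4q(u)$ for all $u,t$. It contains the errors, the coordinates of $f_t$, and all $\{y_{i,t}\}$. For $i=0$, this is because $y_{0,t}$ is a convex combination of variables $(u'f_t)^2-1$ with unit vectors $u$.

By (A.1), $|\operatorname{Cov}(y_t,y_{t+n})|\le16\theta(n)$ on $\mathcal Y$. Hence $n^{-1}\operatorname{Var}(y_1+\dots+y_n)$ converges to the long-run variance uniformly on $\mathcal Y$, and $v\le Cw$.

### A.1 Auxiliary lemmas

The first lemma is a version of a maximal inequality of Dedecker and Rio (2000), and the argument is theirs.

**Lemma A.1.** Let $\xi_1,\dots,\xi_n$ be centered and square integrable, with mixing coefficients at most $\tilde\alpha$, where $\tilde\alpha(0)=1$. Let $S_k$ be their partial sums and $M=\max_k|S_k|$. For $x\ge0$ and $\pi=P(M>x)$,
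$$E(M-x)_+^2\le C\sum_{j\le k}\nu_{\tilde\alpha(k-j)\wedge\pi}(\xi_j)\,\nu_{\tilde\alpha(k-j)\wedge\pi}(\xi_k).$$

*Proof.* Put $H_k=(S_k-x)_+$, $G_k=\max_{j\le k}H_j$ and $g_k=G_k-G_{k-1}$, with $H_0=G_0=0$. If $g_k>0$, then $G_k=S_k-x$. Hence
$$G_n^2\le2\sum_kg_k(S_k-x)\le2G_nH_n-2\sum_kg_k(S_n-S_k).$$
Since $2G_nH_n\le G_n^2/2+2H_n^2$, we get $G_n^2\le4H_n^2-4\sum_{j<k}g_j\xi_k$. Also $H_k^2-H_{k-1}^2\le2H_{k-1}\xi_k+\xi_k^2I(M>x)$. Summing over $k$ gives
$$G_n^2\le4\sum_k\xi_k^2I(M>x)+4\sum_{j<k}\{2(H_j-H_{j-1})-g_j\}\xi_k.$$
The term in braces is a function of $\xi_1,\dots,\xi_j$ and is bounded in modulus by $3|\xi_j|I(M>x)$. Its quantile function vanishes beyond $\pi$. Take expectations, apply (A.1), (A.2) and the Cauchy–Schwarz inequality, and repeat the argument for $-\xi$. ∎

**Lemma A.2.** The following hold, with sums starting at any time.

(a) For $y\in\mathcal Y$ and constants $c_t$, $E\max_{k\le n}|\sum_{t\le k}c_ty_t|^2\le C\sum_{t\le n}c_t^2$.

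(b) The variables $n^{-1}\max_{k\le n}|\sum_{t\le k}y_t|^2$, for $n\ge1$ and $y\in\mathcal Y$, are uniformly integrable.

(c) If $e_t$ is an error sequence or a unit projection of $f_t$, then $E(\sum_{t\le n}e_t)^4\le\eta_nn^3$, where $\eta_n\to0$.

(d) Let $\zeta_1,\dots,\zeta_m$ belong to a uniformly integrable family and have mixing coefficients at most $\alpha(g-1)$ at lag $g\ge1$. Then $E|m^{-1}\sum_j(\zeta_j-E\zeta_j)|\to0$ uniformly as $m\to\infty$.

*Proof.* Part (a) follows from Lemma A.1 with $x=0$, since $\theta$ is summable.

By (a), $P(M>x\sqrt n)\le C/x^2$. Lemma A.1 then gives
$$n^{-1}E(M-x\sqrt n)_+^2\le C\sum_{g\ge0}q\big(\alpha(g)\wedge Cx^{-2}\big).$$
This tends to zero as $x\to\infty$ by dominated convergence, which proves (b).

For (c), let $t_1\le\dots\le t_4$. By (A.2) and the inequality of arithmetic and geometric means, a product $\xi$ of three of the $e_t$ satisfies $\int_0^uQ_\xi^{4/3}\le q(u)$. Splitting off the first or the last factor, (A.1) and Hölder's inequality give
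$$|Ee_{t_1}e_{t_2}e_{t_3}e_{t_4}|\le4\theta\big((t_2-t_1)\vee(t_4-t_3)\big).$$
Thus (c) holds with $\eta_n=Cn^{-1}\sum_{g<n}(g+1)\theta(g)$, which tends to zero by Kronecker's lemma.

For (d), truncate at a level $K$. The truncated average has variance at most $CK^2m^{-1}\sum_{g<m}\alpha(g)\to0$. The remainder is uniformly small in $L^1$ when $K$ is large. ∎

The next lemma passes from one panel to any number of panels. Its proof uses the adaptive truncation of Ossiander (1987).

**Lemma A.3.** Let $Y_i$ be finitely many independent centered processes on $\{0,\dots,n\}$ with $Y_i(0)=0$, and let $0<\epsilon\le1$. Suppose that, for all $j<k$,
$$E\max_{j\le m\le k}|Y_i(m)-Y_i(j)|^2\le w_i^2\min\{(k-j)/n,\ \epsilon^2\}.$$
Then $E\max_k|\sum_iY_i(k)|\le C\sqrt\epsilon\,(\sum_iw_i^2)^{1/2}$.

*Proof.* Assume $\sum_iw_i^2=1$. At level $l\ge0$, partition $\{0,\dots,n\}$ by the value of $\lfloor2^lk/(n+1)\rfloor$. These partitions are nested. They have at most $2^l$ cells, each of diameter at most $2n2^{-l}$, and eventually consist of singletons.

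Let $\pi_lk$ be the first point of the cell containing $k$, and let $O_{il}(k)$ be the oscillation of $Y_i$ on that cell. Then
$$\sum_iEO_{il}(k)^2\le r_l^2:=8\min(2^{-l},\epsilon^2).$$
Put $b_l=r_l/\sqrt{l+1}$ and $l_i(k)=\inf\{l:O_{il}(k)>b_l\}$. Telescoping gives $Y_i(k)=\sum_l\{F_{il}(k)+F'_{il}(k)\}$, where
$$F_{il}(k)=\{Y_i(\pi_{l+1}k)-Y_i(\pi_lk)\}I(l_i(k)>l),\qquad F'_{il}(k)=\{Y_i(k)-Y_i(\pi_lk)\}I(l_i(k)=l).$$
Since $EY_i(k)=0$, we may center every term.

We use the maximal form of Bernstein's inequality (van der Vaart and Wellner, 1996, Lemmas 2.2.9 and 2.2.10). Consider $m$ sums of independent centered variables bounded by $b$, each sum having variance at most $r^2$. Their expected maximum modulus is at most $C\{r\sqrt{\log(1+m)}+b\log(1+m)\}$.

We have $|F_{il}|\le b_l\wedge O_{il}$, and $F_{il}(k)$ depends on $k$ only through its cell at level $l+1$. Hence
$$E\max_k\Big|\sum_i(F_{il}-EF_{il})\Big|\le Cr_l\sqrt{l+1}.$$

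Next, $|F'_{il}|\le\bar F_{il}:=O_{il}I(l_i=l)$, which depends only on the cell at level $l$. Moreover $\sum_iE\bar F_{il}\le r_l^2/b_l=r_l\sqrt{l+1}$, and
$$\Big|\sum_i(F'_{il}-EF'_{il})\Big|\le\sum_i(\bar F_{il}-E\bar F_{il})+2\sum_iE\bar F_{il}.$$
For $l\ge1$, we have $\bar F_{il}\le b_{l-1}\le2b_l$. So Bernstein's inequality bounds the expected maximum of the right side by $Cr_l\sqrt{l+1}$. For $l=0$ there is one cell, and the same bound is immediate.

Finally, $\sum_lr_l\sqrt{l+1}\le C\sqrt\epsilon\sum_l2^{-l/4}\sqrt{l+1}$. ∎

We now couple each panel with its own Wiener process and add the errors. For real-valued sums this device is familiar from Bickel and Freedman (1981).

**Lemma A.4.** Let $S_i(k)=\sum_{t\le k}y_{i,t}$. On an extension of the probability space there is a standard Wiener process $W$ such that
$$E\max_{k\le T}\Big|\sum_i\sigma_i^2S_i(k)-vW(k)\Big|=o(1)\,w\sqrt T.$$

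*Proof.* We first claim that every $y\in\mathcal Y$, with partial sums $S(k)$ and long-run variance $s^2$, can be coupled with a Wiener process so that
$$E\max_{k\le T}|S(k)-sW(k)|^2\le\tilde\epsilon_T^2T,\tag{A.3}$$
where $\tilde\epsilon_T\to0$ does not depend on $y$.

It suffices to find such couplings along a subsequence of any sequence $y^{(T)}\in\mathcal Y$. We may assume that the long-run variances converge to some $s^2$. Consider the polygonal processes through the points $(k/T,S(k)/\sqrt T)$.

Cut $\{1,\dots,T\}$ into $m$ nearly equal stretches. By Lemma A.2(b) and a union bound, the probability that the oscillation on some stretch exceeds a given positive number tends to zero as $m\to\infty$, uniformly in $T\ge m$. So the processes are tight in $C[0,1]$.

Since $\alpha(n)\to0$, any limit has independent increments over separated intervals, and by continuity over adjacent ones. A continuous process with independent increments is Gaussian. By uniform integrability, the limit has mean zero and variance $s^2x$ at time $x$, so it is $sW$. Skorokhod's representation and Lemma A.2(b) now give convergence in $L^2$ for the supremum norm. This proves (A.3).

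Apply (A.3) independently to each panel, and put $Y_i=\sigma_i^2(S_i-s_iW_i)$. By (A.3), Lemma A.2(a) and Doob's inequality, Lemma A.3 applies with $w_i^2=C\sigma_i^4T$ and $\epsilon=\tilde\epsilon_T\wedge1$. Take $W=v^{-1}\sum_i\sigma_i^2s_iW_i$. ∎

### A.2 Proof of Theorem 3.1

Let $P_i(k)=\sum_{t\le k}e_{i,t}$. Expanding the squares gives
$$U_{N,T}(k)=\sum_i\sigma_i^2\Big\{S_i(k)-\frac kTS_i(T)\Big\}-\frac2T\sum_i\sigma_i^2P_i(T)\Big\{P_i(k)-\frac kTP_i(T)\Big\}.\tag{A.4}$$
Put $B_T^0(x)=T^{-1/2}\{W(xT)-xW(T)\}$. By Lemma A.4, the first sum equals $v\sqrt TB_T^0(k/T)$ up to an error whose expected maximum is $o(w\sqrt T)$.

After centering, the second term is $-2\{Z(k)-(k/T)Z(T)\}$, where
$$Z(k)=T^{-1}\sum_i\sigma_i^2\{P_i(T)P_i(k)-EP_i(T)P_i(k)\}.$$
Independence, the Cauchy–Schwarz inequality and Lemma A.2(c) give
$$E\{Z(k)-Z(j)\}^2\le Cw^2T\eta_T^{1/2}(|k-j|/T)^{3/2}.$$
Write $Z(k)=\sum_l\{Z(\pi_{l+1}k)-Z(\pi_lk)\}$, using the partitions of Lemma A.3. There are at most $2^{l+1}$ distinct increments at level $l$. Hence
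$$E\max_k|Z(k)|\le Cw\sqrt T\eta_T^{1/4}\sum_l2^{-l/4}=o(w\sqrt T).$$

It remains to compute the mean. Put
$$\Psi(n)=\sum_i\sigma_i^2EP_i(n)^2=nR(0)+2\sum_{h\ge1}(n-h)_+R(h).$$
By stationarity, $2\sum_i\sigma_i^2EP_i(T)P_i(k)=\Psi(T)+\Psi(k)-\Psi(T-k)$. Thus
$$EU_{N,T}(k)=T^{-1}\{\Psi(T-k)-\Psi(k)-(1-2k/T)\Psi(T)\}.$$
This changes sign when $k$ is replaced by $T-k$, and $R(0)$ cancels. For $k\le T/2$, the coefficient of $2R(h)/T$ is
$$\begin{cases}h(1-2k/T),&1\le h\le k,\\ k(1-2h/T),&k\le h\le T-k,\\ -(T-h)(1-2k/T),&T-k\le h<T.\end{cases}$$
Pairing $h$ with $T-h$ gives $EU_{N,T}(k)=v\sqrt T\,d(k)$. Divide by $v\sqrt T$ and use (B3). ∎

### A.3 Proof of Lemma 3.1

Write $h=h_T$ and $\langle x,x'\rangle=T^{-1}\sum_{|s-t|\le h}x_sx'_t$. By (B3) and the triangle inequality, it suffices to show that $E|\langle z,z\rangle-s^2|\to0$ uniformly for one panel with $\sigma=1$. We drop the index $i$.

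*Step 1: removing the sample means.* We have $z_t=y_t+u_t$ with $u_t=2\bar e^2-\bar y-2\bar ee_t$. By Lemma A.2, $E\bar e^2$, $E\bar e^4$ and $E\bar y^2$ are $O(1/T)$. Since $T^{-1}\sum_te_t^2=1+\bar y$, it follows that $E\,T^{-1}\sum_tu_t^2\le C/T$.

Consequently $E|\langle u,u\rangle|\le Ch/T$. Also $E(\sum_{s:|s-t|\le h}y_s)^2\le Ch$, so the Cauchy–Schwarz inequality gives $E|\langle y,u\rangle|\le C\sqrt{h/T}$. We may therefore replace $z$ by $y$.

*Step 2: a law of large numbers over blocks.* Cut $\{1,\dots,T\}$ into $m=\lceil T/h\rceil$ consecutive blocks $K_j$ of length $h$, the last possibly shorter, and put $K_0=\emptyset$. Then $\langle y,y\rangle=(h/T)\sum_j\zeta_j$, where
$$h\zeta_j=\Big(\sum_{t\in K_j}y_t\Big)^2+2\sum_{t\in K_j}y_tB_t,\qquad B_t=\sum_{s\in K_{j-1},\,s\ge t-h}y_s.$$
Let $M=\max_{t\in K_j}|B_t|$ and $b_t=B_t/M$, with $0/0=0$. The $b_t$ are bounded by one and determined by the earlier block. For $t\le t'$ in $K_j$, (A.1) therefore gives
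$$|E\,b_tb_{t'}y_ty_{t'}|=|\operatorname{Cov}(b_tb_{t'}y_t,y_{t'})|\le16\theta(t'-t).$$
Thus $E(\sum_tb_ty_t)^2\le Ch$. For every event $A$, it follows that
$$h^{-1}E\Big|\sum_{t\in K_j}y_tB_t\Big|I_A\le C(h^{-1}EM^2I_A)^{1/2}.$$
By Lemma A.2(b), the $\zeta_j$ are uniformly integrable. Each depends on two adjacent blocks, and $m\to\infty$. Lemma A.2(d) gives $E|\langle y,y\rangle-E\langle y,y\rangle|\to0$.

Finally, $E\langle y,y\rangle=\sum_{|g|\le h}(1-|g|/T)\operatorname{Cov}(y_1,y_{1+|g|})$ differs from $s^2$ by $o(1)$, uniformly on $\mathcal Y$. ∎

### A.4 Proof of Theorem 3.2

Put $M_T=\max_k|B_T^0(k/T)+d(k)|$. By Theorem 3.1 and Lemma 3.1, $T_U=(1+o_P(1))(M_T+o_P(1))$. This gives sufficiency and the assertion for $\|d\|\to\infty$.

For necessity we use a standard estimate for shifted Gaussian balls; compare Kuelbs et al. (1994). Suppose that $|d(k_T)|\ge\epsilon>0$ along a subsequence. By symmetry we may take $d(k_T)\ge\epsilon$. Put $Z=B_T^0(k_T/T)$, so that $\operatorname{Var}Z\le1/4$. On $\{M_T\le\epsilon/2\}$ we have $Z\le-\epsilon/2$. Hence
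$$P(M_T\le\epsilon/2)\le e^{-\epsilon^2}E\big[e^{-2\epsilon Z}I(M_T\le\epsilon/2)\big].$$
Tilting by $e^{-2\epsilon Z}$ only shifts the mean of the Gaussian vector, and $Ee^{-2\epsilon Z}\le e^{\epsilon^2/2}$. By Anderson's (1955) inequality, shifting a centered Gaussian vector cannot increase the probability of a symmetric convex set. So, along the subsequence,
$$\limsup P(M_T\le\epsilon/2)\le e^{-\epsilon^2/2}P(\mathcal K\le\epsilon/2)<P(\mathcal K\le\epsilon/2).$$
Thus $M_T$ does not converge in law to $\mathcal K$. By Slutsky's lemma, neither does $T_U$. ∎

### A.5 Proof of Corollary 3.1

By (4), (A.1) and $\sum_i\sigma_i^2\le\sqrt Nw$,
$$\|d\|\le\frac2{vT^{3/2}}\sum_{h<T}h|R(h)|\le C\frac{\sqrt N}{T^{3/2}}\sum_{h<T}h\int_0^{\alpha(h)}Q^2.$$
The last sum is at most $\sum_{h<T}h\theta(h)=o(T)$. Also $d=0$ for uncorrelated errors. This proves (i).

Under (3) we may take $Q(u)=Cu^{-1/p}$. The integral is then $O(h^{-a})$, so $\|d\|\le C\sqrt{N/N_*(T)}$. Together with Section 4.1, this proves (ii).

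For (iii), compare (4) with the definition of $\Lambda$. For $k\le T/2$,
$$\Big|\frac{s_1T^{3/2}}{\sqrt N}d(k)-\Big(1-\frac{2k}T\Big)\Lambda(k)\Big|\le4\sum_{h\ge T/2}h|\rho(h)|+\frac{4k}T\sum_{h>k}h|\rho(h)|.$$
The right side tends to zero uniformly in $k$. Hence $\|d\|\sim s_1^{-1}\sqrt{N/T^3}\sup_k|\Lambda(k)|$. The supremum is positive, because the second differences of $\Lambda$ are $-2\rho(k)$. This gives the equivalence.

Now let $N/T^3\to c$. Where $k\wedge(T-k)\le\sqrt T$, the bridge is uniformly $o_P(1)$, and the maximum of $|d(k)|$ tends to $\sqrt c\sup_k|\Lambda(k)|/s_1$. Elsewhere, $d(k)=\sqrt c\,\Lambda(\infty)(1-2k/T)/s_1+o(1)$ uniformly. The limit of $M_T$, and hence of $T_U$, follows. ∎

### A.6 Proof of Theorem 3.3

A tilde denotes centering within blocks. Put $A_{ij}=\sum_{t\in I_j}y_{i,t}$ for $i\ge0$. For $i\ge1$, put
$$\Omega_{ij}=L^{-1}\Big\{\Big(\sum_{t\in I_j}e_{i,t}\Big)^2-E\Big(\sum_{t\in I_j}e_{i,t}\Big)^2\Big\}.$$
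Let $\Omega_{0j}$ be the convex combination, with weights $|\lambda_i|^2/\sigma_0^2$, of the same quantities formed from $\lambda_i'f_t/|\lambda_i|$. Under $H_0$, $EV_j$ does not depend on $j$, and
$$V_j-EV_j=\sum_{i=0}^N\sigma_i^2(A_{ij}-\Omega_{ij})+2\Xi_j,\qquad\Xi_j=\sum_{t\in I_j}f_t'\sum_{i=1}^N\lambda_i\sigma_i\tilde e_{i,t}.\tag{A.5}$$
Call an array $(x_j)_{j\le J}$ *negligible* if both $\max_m|\sum_{j\le m}x_j|$ and $(\sum_jx_j^2)^{1/2}$ are $o_P(w\sqrt T)$. Such an array changes the numerator and the denominator of $T_B$ by $o_P(w\sqrt T)$.

*Step 1: the block means.* By Lemma A.2(c), $E\Omega_{ij}^2\le L\eta_L$. Since $L^{-1}(\sum_{I_j}e_t)^2\le\sum_{I_j}e_t^2$, we also have $\nu_u(\Omega_{ij})^2\le4L^2q(u)$. Both bounds extend to $i=0$ by convexity.

The mixing coefficient of $(\Omega_{ij})_j$ at lag $g\ge2$ is at most $\alpha((g-1)L)$. By Lemma A.1, the squared maximal partial sum over any $n$ consecutive blocks has expectation at most
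$$Cn\Big\{L\eta_L+L^2\sum_{m\ge1}\theta(mL)\Big\}\le CnL\Big\{\eta_L+\sum_{g>L/2}\theta(g)\Big\}=o(1)\,nL.\tag{A.6}$$
Here we used that $\theta$ is nonincreasing. Lemma A.3 with $\epsilon=1$ controls the partial sums of $\sum_i\sigma_i^2\Omega_{ij}$, and independence controls its sum of squares. This array is therefore negligible.

*Step 2: the cross term.* Condition on the errors and apply Lemma A.2(a) to each coordinate of $f_t$. Since $E\sum_{t\in I_j}\tilde e_{i,t}^2\le L$,
$$E\max_m\Big|\sum_{j\le m}\Xi_j\Big|^2+\sum_jE\Xi_j^2\le CT\sum_{i\ge1}\sigma_i^2|\lambda_i|^2=o(Tw^2).$$
So $(\Xi_j)$ is negligible.

*Step 3: the numerator.* Apply Lemma A.4 with horizon $JL\sim T$. For a Brownian bridge $B_T^0$, uniformly in $m$,
$$\sum_{j\le m}V_j-\frac mJ\sum_{j\le J}V_j=v\sqrt T\{B_T^0(m/J)+o_P(1)\}.\tag{A.7}$$

*Step 4: the denominator.* Put $G_{ij}=(A_{i,j+1}-A_{ij})/\sqrt{2L}$. Uniformly in $i$,
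$$EG_{ij}^2=\frac{4\operatorname{Var}S_i(L)-\operatorname{Var}S_i(2L)}{2L}=s_i^2+o(1).$$
By Lemma A.2(b) and (d), $J^{-1}\sum_{j<J}\sum_i\sigma_i^4G_{ij}^2=v^2+o_P(w^2)$.

For $i<i'$, the variables $\sum_jG_{ij}G_{i'j}$ are centered, and those of distinct pairs are uncorrelated. Summability of $\theta$ gives $\sum_{j'}|EG_{ij}G_{ij'}|\le C$. Hence
$$E\Big(\sum_jG_{ij}G_{i'j}\Big)^2=\sum_{j,j'}EG_{ij}G_{ij'}\,EG_{i'j}G_{i'j'}\le CJ.$$
The off-diagonal part of $J^{-1}\sum_j(\sum_i\sigma_i^2G_{ij})^2$ thus has second moment at most $Cw^4/J$. We conclude that
$$\tfrac12\sum_{j<J}(V_{j+1}-V_j)^2=Tv^2(1+o_P(1)).\tag{A.8}$$
Since $J\to\infty$, (A.7) and (A.8) prove the theorem. ∎

### A.7 Proof of Theorem 3.4

Let $V_j^0$ be computed from the same errors and factors with all $\delta_i=0$. Let $P'_{ij}$ and $P''_{ij}$ be the sums of $e_{i,t}$ over the parts of $I_j$ with $t\le t^*$ and $t>t^*$, respectively. Then
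$$V_j=V_j^0+\sum_iH_{ij}+2\Xi'_j,$$
where
$$H_{ij}=\Delta_i\sum_{t\in I_j,\,t>t^*}e_{i,t}^2-L^{-1}\{\Delta_i(P''_{ij})^2+2\sigma_i\delta_iP'_{ij}P''_{ij}\}.$$
The term $\Xi'_j$ is defined as $\Xi_j$, with $\delta_ie_{i,t}I(t>t^*)$ in place of $\sigma_ie_{i,t}$. Since both scales are positive, $|\sigma_i\delta_i|\le|\Delta_i|$ and $\delta_i^2\le|\Delta_i|$.

*The random part.* Before the change, $H_{ij}=0$. After it, $H_{ij}-EH_{ij}=\Delta_i(A_{ij}-\Omega_{ij})$. In the block that straddles the change, if there is one, $\operatorname{Var}H_{ij}\le CL\Delta_i^2$ by Lemma A.2.

Put $x_j=\sum_i(H_{ij}-EH_{ij})+2\Xi'_j$. For the first term, use Lemma A.2(a), (A.6) and Lemma A.3. For the second, use Step 2 above with $\sum_i\delta_i^2|\lambda_i|^2\le w\|\Delta\|_2$. This gives
$$\max_m\Big|\sum_{j\le m}x_j\Big|+\Big(\sum_jx_j^2\Big)^{1/2}=O_P(\chi\sqrt T),\qquad\chi^2=\|\Delta\|_2^2+w\|\Delta\|_2.$$

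*The mean.* Uniformly in $j$,
$$m_j:=\sum_iEH_{ij}=D\,\#\{t\in I_j:t>t^*\}+O(\|\Delta\|_1).$$
Put $\Gamma=T|D|+w\sqrt T$. By (5), $J\|\Delta\|_1=o(\Gamma)$. So the CUSUM of $(m_j)$ at $m$ equals $-TDg_\tau(m/J)+o(\Gamma)$, uniformly in $m$. Also
$$\sum_j(m_{j+1}-m_j)^2\le C(L^2D^2+J\|\Delta\|_1^2)=o(\Gamma^2).$$

Combining these bounds with (A.7) and (A.8) for $V_j^0$, we obtain
$$T_B=\frac{\max_m|v\sqrt TB_T^0(m/J)-TDg_\tau(m/J)|+O_P(\chi\sqrt T)+o_P(\Gamma)}{v\sqrt T+O_P(\chi\sqrt T)+o_P(\Gamma)}.\tag{A.9}$$
By (5), $\chi=O(w)$. If $\sqrt T|D|/w\to\infty$, the numerator is $T|D|\{\tau(1-\tau)+o_P(1)\}$ and the denominator is $o_P(T|D|)$. Hence $T_B\xrightarrow{P}\infty$.

If instead $\sqrt T|D|/w$ is bounded along a subsequence, the numerator is $O_P(w\sqrt T)$ there. Applying (A.8) to the blocks before $t^*$ shows that the denominator is at least $v\sqrt T(\sqrt\tau+o_P(1))$. So $T_B=O_P(1)$ along that subsequence, which proves (i).

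Under the conditions of (ii), $\chi=o(w)$ and $\Gamma=O(w\sqrt T)$, and (A.9) gives the stated limit. Finally, in model (1),
$$\sum_i(X_{i,t}-\mu_i)^2=\sum_i\sigma_i^2(1+y_{i,t})+I(t>t^*)\Big(D+\sum_i\Delta_iy_{i,t}\Big).$$
By Lemmas A.2(a) and A.3, the partial sums of $\sum_i\Delta_iy_{i,t}$ are uniformly $o_P(w\sqrt T)$. Lemma A.4 then gives the same limit for the statistic with known $\mu_i$ and $v$. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Antoch, J., Hanousek, J., Horváth, L., Hušková, M. and Wang, S. (2019). Structural breaks in panel data: large number of panels and short length time series. *Econometric Reviews* 38, 828–855.

Bai, J. (2010). Common breaks in means and variances for panel data. *J. Econometrics* 157, 78–92.

Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1196–1217.

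Choi, J.-E. and Shin, D. W. (2021). A general panel break test based on the self-normalization method. *J. Korean Statist. Soc.* 50.

Cox, D. R. (1984). Long-range dependence: a review. In *Statistics: An Appraisal*. Iowa State University Press.

Dedecker, J. and Rio, E. (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.* 36, 1–34.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 63–82.

Dürre, A. and Fried, R. (2016). Robust change-point detection in panel data. arXiv:1611.02571.

Horváth, L. and Hušková, M. (2012). Change-point detection in panel data. *J. Time Series Anal.* 33, 631–648.

Kuelbs, J., Li, W. V. and Linde, W. (1994). The Gaussian measure of shifted balls. *Probab. Theory Related Fields* 98, 143–162.

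Li, F., Tian, Z., Xiao, Y. and Chen, Z. (2015). Variance change-point detection in panel data models. *Economics Letters* 126, 140–143.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15, 897–919.

Peštová, B. and Pešta, M. (2015). Testing structural changes in panel data with small fixed panel size and bootstrap. arXiv:1509.01291.

Rio, E. (1993). Covariance inequalities for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 29, 587–597.

Schmidt, S. K., Wornowizki, M., Fried, R. and Dehling, H. (2021). An asymptotic test for constancy of the variance under short-range dependence. *Ann. Statist.* 49. arXiv:2002.10178.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis for temporally dependent data. arXiv:2607.20828.

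Wu, W. B. and Zhao, Z. (2007). Inference of trends in time series. *J. R. Stat. Soc. B* 69, 391–410.

Yang, W., Xu, Y., Shi, X. and Li, Q. (2026). Consistent and powerful CUSUM change-point test for panel data with changes in variance. arXiv:2603.12561.
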